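\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{defn}[thm]{\bf Definition}
\newtheorem{rem}[thm]{\bf Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathcal R}
\newcommand{\N}{\mathcal N}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The simplest expression of the perturbed Moore--Penrose metric generalized inverse in smooth Banach spaces: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $T$ and $\bar T=T+\delta T$ be bounded linear operators between smooth Banach spaces, both with Chebyshev kernel and range. Assuming that the Moore--Penrose metric generalized inverse $T^M$ is quasi--additive on the range of $\delta T$ and that $I+T^M\delta T$ is invertible, Cao and Xue showed that $\bar T^M=T^M(I+\delta TT^M)^{-1}$ if and only if $T$ and $\bar T$ have the same kernel and the same range. We give a short, self--contained proof, in which both directions are read off from one description of the graph of $T^M(I+\delta TT^M)^{-1}$. The same argument works without quasi--additivity when $I+\delta TT^M$ is bijective.
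\vspace{3mm}

\noindent 2020 {\it Mathematics Subject Classification}: Primary 47A05; Secondary 46B20

\noindent {\it Key words}: metric generalized inverse, perturbation, Birkhoff--James orthogonality
\end{abstract}

\section{Introduction}

In what follows $X$ and $Y$ are Banach spaces, $B(X,Y)$ is the space of bounded linear operators between them, and $\N(T)$ and $\R(T)$ are the kernel and the range of $T\in B(X,Y)$. When these two subspaces are Chebyshev, every equation $Tx=y$ has a unique best approximate solution of least norm, denoted by $T^My$. The map $T^M$, which need not be linear, is the Moore--Penrose metric generalized inverse of $T$. It goes back to Nashed and Votruba \cite{NV} and, in the form used here, to H. Wang and Y. Wang \cite{WW}.

Let $\bar T=T+\delta T$ be a perturbation of $T$. One asks when $\bar T^M$ is given by the formula that holds for invertible operators,
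$$
\Phi=T^M(I_Y+\delta TT^M)^{-1}=(I_X+T^M\delta T)^{-1}T^M .
$$
For small perturbations in Hilbert spaces, Ding \cite{Ding} showed that this happens exactly when the kernel and the range are preserved. Sufficient conditions in Banach spaces were found by H. Ma (see \cite[Remark 3.5]{CX}) and by Cao and Xue \cite[Corollary 4.7]{CXh}. The main theorem of Cao and Xue's paper \cite[Theorem 3.4]{CX} extends Ding's criterion to smooth spaces. It assumes that the kernels and ranges of $T$ and $\bar T$ are Chebyshev, that $T^M$ is quasi--additive on $\R(\delta T)$, and that $I_X+T^M\delta T$ is invertible. Later papers give error estimates for $\bar T^M$ \cite{Du,DC}, in some cases without quasi--additivity \cite{CX18}. The proof in \cite{CX} is the only earlier proof of the full criterion known to us.

That proof treats the two directions separately. For necessity, it identifies the range and the kernel of $\Phi$ by means of dual mappings and the generalized orthogonal decomposition theorem. For sufficiency, it verifies the four defining equations of $\bar T^M$, two by computation and two by the stable perturbation theorem for homogeneous generalized inverses \cite[Theorem 3.4]{CXh}.

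We replace these steps by one observation. The vector $\Phi y$ is the unique solution of $x=T^M(y-\delta Tx)$, and
$$
(y-\delta Tx)-Tx=y-\bar Tx .
$$
Consequently $\Phi y$ and $\bar T^My$ are both characterized by orthogonality conditions on the same two vectors, $x$ and $y-\bar Tx$. For $\Phi$ these vectors must be orthogonal to $\N(T)$ and $\R(T)$; for $\bar T^M$, to $\N(\bar T)$ and $\R(\bar T)$. Sufficiency is then immediate. For necessity one sets each of the two vectors equal to zero in turn, and uses smoothness as in \cite{CX}.

Section 2 contains the definitions. Section 3 proves the theorem with its original hypotheses, including the existence of $T^M$ and of $\Phi$, and quotes only the Hahn--Banach and open mapping theorems. It ends with a version of the criterion without quasi--additivity.

\section{Preliminaries}

The scalars may be real or complex. A map $S\colon Y\to X$ is \emph{bounded homogeneous} if it takes bounded sets to bounded sets and $S(\lambda y)=\lambda Sy$ for all $y$ and all scalars $\lambda$. The set of these maps is denoted by $H(Y,X)$. The map $S$ is \emph{quasi--additive} on $M\subset Y$ if $S(y+m)=Sy+Sm$ for all $y\in Y$ and $m\in M$. The space $X$ is \emph{smooth} if for each nonzero $u\in X$ there is only one $f\in X^*$ with $\|f\|=1$ and $f(u)=\|u\|$.

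\begin{defn}
A linear subspace $M\subset X$ is \emph{Chebyshev} if every $u\in X$ has exactly one nearest point $\pi_Mu$ in $M$. Following Birkhoff and James \cite{Bi,Ja}, we call $u$ \emph{orthogonal} to a subspace $M$, and write $u\perp M$, if $\|u\|=\dist(u,M)$.
\end{defn}

The zero vector is orthogonal to every subspace, and $u\perp M$ implies $\lambda u\perp M$. A Chebyshev subspace $M$ is closed, and $\|\pi_Mu\|\le2\|u\|$ because $\|u-\pi_Mu\|\le\|u\|$. Since $\dist(u-p,M)=\dist(u,M)$ for $p\in M$, the definition of $\pi_M$ can be restated as
\begin{equation}\label{proj}
p=\pi_Mu\iff p\in M\ \text{ and }\ u-p\perp M .
\end{equation}

\begin{defn}[\cite{WW}]
Let $T\in B(X,Y)$ have Chebyshev kernel and range. A \emph{Moore--Penrose metric generalized inverse} of $T$ is a map $T^M\in H(Y,X)$ satisfying
\begin{equation}\label{four}
\begin{aligned}
TT^MT&=T,&\qquad T^MTT^M&=T^M,\\
T^MT&=I_X-\pi_{\N(T)},&\qquad TT^M&=\pi_{\R(T)}.
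\end{aligned}
\end{equation}
\end{defn}

We use the Hahn--Banach theorem in the following form: if $0\ne g\perp M$, there is a functional of norm one that vanishes on $M$ and equals $\|g\|$ at $g$. We use the open mapping theorem in this form: if $T\in B(X,Y)$ has closed range, there is $c>0$ with $\dist(x,\N(T))\le c\|Tx\|$ for all $x\in X$.

\section{The simplest expression of the metric generalized inverse under perturbation}

The theorem needs two lemmas. Both are known, and we prove them in full. The first is the usual description of $T^My$ as the best approximate solution of least norm (cf.\ \cite{NV,WW}).

\begin{lem}\label{graph}
Let $T\in B(X,Y)$ have Chebyshev kernel and range. Then $T^M$ exists and is unique, and for all $x\in X$ and $y\in Y$,
\begin{equation}\label{gT}
x=T^My\iff x\perp\N(T)\ \text{ and }\ y-Tx\perp\R(T).
\end{equation}
\end{lem}

\begin{proof}
By \eqref{proj}, the last condition means $Tx=\pi_{\R(T)}y$. The solutions of this equation form a coset $x_0+\N(T)$. By \eqref{proj} again, exactly one of them, namely $x_0-\pi_{\N(T)}x_0$, is orthogonal to $\N(T)$. Call it $Sy$. Then $TS=\pi_{\R(T)}$, and the case $y=Tx_0$ gives $ST=I_X-\pi_{\N(T)}$. Hence $TST=T$ and $STS=S-\pi_{\N(T)}S=S$. The map $S$ is homogeneous because scaling preserves orthogonality, and it is bounded because
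$$
\|Sy\|=\dist(Sy,\N(T))\le c\|TSy\|\le2c\|y\| .
$$
Finally, any solution $S'$ of \eqref{four} satisfies $S'=S'TS'=STS'=STS=S$.
\end{proof}

The second lemma, together with the idea of its proof, is from \cite[Lemma 3.3]{CX}. It is the only place where smoothness enters.

\begin{lem}\label{smooth}
Let $L$ and $M$ be Chebyshev subspaces of a smooth Banach space. If the vectors orthogonal to $L$ are the same as those orthogonal to $M$, then $L=M$.
\end{lem}

\begin{proof}
Let $u\in L$. Then $g=u-\pi_Mu$ is orthogonal to $M$, and hence to $L$. If $g\neq0$, there are functionals $f$ and $h$ of norm one with $f(g)=h(g)=\|g\|$, $f|_L=0$ and $h|_M=0$. Smoothness gives $f=h$, so $\|g\|=f(u)-h(\pi_Mu)=0$, a contradiction. Thus $L\subset M$, and by symmetry $L=M$.
\end{proof}

We can now prove the theorem of Cao and Xue.

\begin{thm}[{\cite[Theorem 3.4]{CX}}]\label{main}
Let $X$ and $Y$ be smooth Banach spaces, let $T,\delta T\in B(X,Y)$, and suppose that $T$ and $\bar T=T+\delta T$ have Chebyshev kernels and ranges. Then $T^M$ and $\bar T^M$ exist. Suppose further that $T^M$ is quasi--additive on $\R(\delta T)$ and that $I_X+T^M\delta T$ is invertible in $B(X,X)$. Then $I_Y+\delta TT^M$ is invertible in $H(Y,Y)$, the two expressions
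$$
\Phi=(I_X+T^M\delta T)^{-1}T^M=T^M(I_Y+\delta TT^M)^{-1}
$$
agree, and the following are equivalent:
\begin{enumerate}
\item[$(1)$] $\Phi=\bar T^M$;
\item[$(2)$] $\R(\bar T)=\R(T)$ and $\N(\bar T)=\N(T)$;
\item[$(3)$] $\R(\delta T)\subset\R(T)$ and $\N(T)\subset\N(\delta T)$.
\end{enumerate}
\end{thm}

\begin{proof}
Lemma \ref{graph} gives $T^M$ and $\bar T^M$. Put $A=I_X+T^M\delta T$ and $\Phi=A^{-1}T^M$. For $y\in Y$ consider the system
\begin{equation}\label{sys}
x=T^Mz,\qquad z=y-\delta Tx .
\end{equation}
Eliminating $z$ gives $x=T^M(y-\delta Tx)$. By quasi--additivity this is $Ax=T^My$, so the system has exactly one solution, and in it $x=\Phi y$. Eliminating $x$ instead gives $(I_Y+\delta TT^M)z=y$. Hence $I_Y+\delta TT^M$ is bijective, with inverse $I_Y-\delta T\Phi\in H(Y,Y)$, and $x=T^Mz$ is the second expression for $\Phi$.

We have just seen that $x=\Phi y$ if and only if $x=T^M(y-\delta Tx)$. Applying \eqref{gT} first to $T$ and $y-\delta Tx$, and then to $\bar T$ and $y$, we obtain
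\begin{alignat}{3}
x&=\Phi y&&\iff x\perp\N(T)&&\ \text{ and }\ y-\bar Tx\perp\R(T),\label{gPhi}\\
x&=\bar T^My&&\iff x\perp\N(\bar T)&&\ \text{ and }\ y-\bar Tx\perp\R(\bar T).\label{gbar}
\end{alignat}

$(2)\Rightarrow(1)$ The right--hand sides of \eqref{gPhi} and \eqref{gbar} are identical.

$(1)\Rightarrow(2)$ The right--hand sides are equivalent for all $x$ and $y$. Taking $x=0$ shows that the same vectors are orthogonal to $\R(T)$ and to $\R(\bar T)$. Taking $y=\bar Tx$ shows this for $\N(T)$ and $\N(\bar T)$. Now apply Lemma \ref{smooth}.

$(2)\Rightarrow(3)$ This is clear from $\delta T=\bar T-T$.

$(3)\Rightarrow(2)$ The first inclusion gives $TT^M\delta T=\delta T$, that is, $\bar T=TA$. By the second, the bijection $A$ fixes $\N(T)$ pointwise. So $\R(\bar T)=\R(T)$ and $\N(\bar T)=A^{-1}\N(T)=\N(T)$.
\end{proof}

\begin{rem}
The simplification comes from \eqref{gPhi}; the other ingredients are borrowed. The factorization $\bar T=TA$ is used in the same way in \cite{CX}. The elimination in \eqref{sys} is the classical argument showing that $1+ab$ and $1+ba$ are invertible together. The version of this fact for quasi--additive maps is proved by computation in \cite[Lemmas 3.1 and 3.2]{CXh}.
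\end{rem}

\begin{rem}
Smoothness cannot be omitted from either space. Give $\mathbb R^2$ the $\ell^1$ norm and fix $0<\varepsilon<1$. For $|t|<1$, the function $s\mapsto|u_1-s|+|u_2-ts|$ has its only minimum at $s=u_1$. So the lines spanned by $(1,0)$ and $(1,\varepsilon)$ are Chebyshev, and the vectors orthogonal to either of them are the multiples of $(0,1)$.

These lines are the ranges of $Tx=(x,0)$ and $\bar Tx=(x,\varepsilon x)$, $x\in\mathbb R$. Here $T^My=\bar T^My=y_1$ and $T^M\delta T=0$. They are also the kernels of $Tx=x_2$ and $\bar Tx=x_2-\varepsilon x_1$, $x\in\mathbb R^2$. Here $T^My=\bar T^My=(0,y)$ and $\delta TT^M=0$. In both cases $T^M$ is linear, $(T^M\delta T)^2=0$ and $\Phi=T^M$. Thus every hypothesis except the smoothness of one space is satisfied, and $(1)$ holds while $(2)$ fails.
\end{rem}

Quasi--additivity, on the other hand, can be omitted if we keep only the second expression for $\Phi$.

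\begin{cor}
Let $X$ and $Y$ be Banach spaces, let $T,\delta T\in B(X,Y)$, and suppose that $T$ and $\bar T=T+\delta T$ have Chebyshev kernels and ranges. Put $C=I_Y+\delta TT^M$ and consider the statements:
\begin{enumerate}
\item[$(a)$] $C$ is bijective and $\bar T^M=T^MC^{-1}$;
\item[$(b)$] $\R(\bar T)=\R(T)$ and $\N(\bar T)=\N(T)$;
\item[$(c)$] $C$ is bijective, $\R(\delta T)\subset\R(T)$ and $\N(T)\subset\N(\delta T)$.
\end{enumerate}
Then $(b)$ and $(c)$ are equivalent and imply $(a)$. If $X$ and $Y$ are smooth, all three are equivalent.
\end{cor}

\begin{proof}
Fix $y\in Y$. The two eliminations in \eqref{sys} show that $z\mapsto T^Mz$ maps the solutions of $Cz=y$ bijectively onto the solutions of $x=T^M(y-\delta Tx)$. By \eqref{gT}, the latter are the vectors $x$ satisfying the right--hand side of \eqref{gPhi}. Neither this nor \eqref{gbar} uses quasi--additivity or smoothness.

If $(b)$ holds, then by \eqref{gbar} there is exactly one such $x$, namely $\bar T^My$. This gives $(a)$, and also $(c)$ because $\delta T=\bar T-T$.

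If $(c)$ holds, then $\delta TT^MT=\delta T(I_X-\pi_{\N(T)})=\delta T$, so $\bar T=CT$. Since $C$ is injective and $C0=0$, we get $\N(\bar T)=\N(T)$. Since $Cz-z\in\R(T)$ for every $z$, we have $Cz\in\R(T)$ if and only if $z\in\R(T)$. As $C$ is onto, $\R(\bar T)=C\R(T)=\R(T)$.

If $(a)$ holds, then \eqref{gPhi} is valid for $\Phi=T^MC^{-1}=\bar T^M$. When $X$ and $Y$ are smooth, the proof of $(1)\Rightarrow(2)$ in Theorem \ref{main} therefore gives $(b)$.
\end{proof}

\end{document}
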